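# Optimal Control of Lipschitzian Semilinear Evolution Inclusions via Ekeland's Principle

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a Mayer problem for a semilinear evolution inclusion in a separable reflexive Banach space. Near the optimal arc, the velocity map is closed-valued, bounded, Lipschitzian in the state and measurable in time. The cost is locally Lipschitzian, and the target is closed and sequentially normally compact. We derive the Euler–Lagrange, Weierstrass–Pontryagin and transversality conditions from a single application of Ekeland's principle, with no convexity of the velocity sets and no compactness of these sets or of the semigroup. Our adjoint inclusion contains the closure of a set-valued integral, which is redundant in finite dimensions. Mordukhovich and Wang stated the inclusion without this closure. An example in Hilbert space shows that the closure is necessary, even under their stronger assumptions.

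**Keywords:** optimal control, semilinear evolution inclusions, Ekeland's principle, Euler–Lagrange inclusion, Aumann integral.

## 1 Introduction

Let $A$ generate a $C_0$-semigroup $e^{At}$ on a separable reflexive Banach space $X$. Given $F\colon X\times[a,b]\rightrightarrows X$ and a closed set $\Omega\subset X$, problem $(P)$ is to

$$\text{minimize }\ \varphi(x(b)) \tag{1.1}$$

over the mild solutions of

$$\dot x(t)\in Ax(t)+F(x(t),t),\qquad x(a)=x_0,\qquad x(b)\in\Omega. \tag{1.2}$$

In finite dimensions, necessary conditions of the extended Euler–Lagrange type have been proved by discrete approximations (Mordukhovich [14]) and through nonsmooth Bolza problems; see Ioffe and Rockafellar [12], Ioffe [10, 11], Vinter and Zheng [19], and Clarke [4]. Banach spaces with $A=0$ are treated in Mordukhovich [15, Chapter 6].

Mordukhovich and Wang [17, Theorem 5.1] carried the discrete method over to unbounded $A$; see also their sequel [18]. They assume a compact semigroup and a bounded map $F$ with compact convex values, Lipschitzian in $x$ and a.e. continuous in $t$. Their cost is locally Lipschitzian, and their target is sequentially normally compact (SNC).

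Our aim is a short direct proof of that theorem. Its statement in the report [17] first needs two corrections.

- **The velocity.** The maximum condition is printed with $\dot{\bar x}$, which need not exist. It must be read with the selection $\bar v(t)\in F(\bar x(t),t)$ that generates $\bar x$, formally $\dot{\bar x}-A\bar x$. The literal reading already fails for $X=\Omega=\mathbb R$, $A=-1$, $F\equiv\{0\}$, $x_0=1$, $\varphi(x)=x$.
- **The closure.** The adjoint inclusion is printed with an Aumann integral that is neither closed nor convexified. In this form the theorem is *false* in infinite dimensions (Theorem 6.1). We prove it with the closure of the integral, and without the closure when $\dim X<\infty$.

In every other respect our Theorem 5.1 contains the statement in [17]. It keeps boundedness, the Lipschitz conditions and SNC, but needs only closed values, measurability in $t$ and an arbitrary $C_0$-semigroup. It also evaluates the ordinary limiting normal cone at $\bar v(t)$, where [17] takes a larger cone at all maximizing velocities.

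The idea is to give the state argument of $F$ its own variable $y$, and to put the mismatch $x-y$ under one square root with the endpoint and cost errors. Optimality says that this residual never vanishes, so at an Ekeland point it supplies normalized multipliers. One needle variation then gives a pointwise inequality, from which the adjoint inclusion, the maximum condition and the bound on the multipliers are read off. There is no discretization, Filippov estimate, metric regularity alternative, auxiliary Bolza problem or appeal to a maximum principle.

The ingredients are borrowed. Decoupling the state is due to Clarke [3], and quadratic decoupling penalties appear in [4, 19], which are the closest proofs in method. Applying Ekeland's principle to a root of a sum of squares and then making needle variations is the method of Fattorini [9] and Li and Yong [13] for smooth control systems. The same device underlies the extremal principle [15, Chapter 2]. What we add is their combination in a single step, together with the counterexample.

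Section 2 sets up the approximation, and Section 3 recalls the nonsmooth tools. Section 4 derives approximate optimality conditions, and Section 5 passes to the limit. Section 6 contains the counterexample and is not used in the proof.

## 2 Decoupled approximations

For $v\in L^1([a,b];X)$ put

$$x_v(t):=e^{A(t-a)}x_0+\int_a^t e^{A(t-s)}v(s)\,ds .$$

This arc is a *mild solution* if $v(t)\in F(x_v(t),t)$ a.e. Fix a mild solution $\bar x=x_{\bar v}$ that is a *strong local minimizer* of $(P)$, meaning that it is feasible and optimal among the feasible arcs uniformly close to it. Let $\mathbb B$ denote the closed unit ball. We assume the following.

**(H1)** There are an open set $U\supset\bar x([a,b])$ and constants $m,\ell$ such that, for almost every $t$ and all $x,x'\in U$, the set $F(x,t)$ is closed and

$$F(x,t)\subset m\mathbb B,\qquad F(x,t)\subset F(x',t)+\ell\|x-x'\|\mathbb B .$$

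**(H2)** The function $t\mapsto\operatorname{dist}(v,F(x,t))$ is measurable for all $x\in U$ and $v\in X$.

**(H3)** The function $\varphi$ is Lipschitzian near $\bar x(b)$.

The a.e. Hausdorff continuity assumed in [17] implies (H2). We use three classical facts.

- *Renorming* [5, Theorem II.3.1]. A space with separable dual has an equivalent norm that is Fréchet differentiable off the origin.
- *Ekeland's principle* [7]. If $\Phi\ge0$ is continuous on a complete metric space and $\Phi(\bar w)\le\varepsilon^2$, then some $w'$ with $d(w',\bar w)\le\varepsilon$ minimizes $\Phi+\varepsilon d(\cdot,w')$.
- *Measurable selection* [2, Theorems III.22 and III.23]. A Lebesgue$\,\otimes\,$Borel measurable subset of $[a,b]\times Z$, with $Z$ a separable Banach space, has a measurable projection on $[a,b]$ and a measurable selection over that projection.

Give $X$ such a smooth norm, which affects only the constants in our assumptions. Then $j(x):=\frac12\|x\|^2$ is continuously Fréchet differentiable, and $\|j'(x)\|=\|x\|$.

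Normalize $\varphi(\bar x(b))=0$ and let $K:=\sup_{0\le t\le b-a}\|e^{At}\|$. Choose $r>0$ so that $\bar x(t)+r\mathbb B\subset U$ for all $t$, the cost is Lipschitzian on $\bar x(b)+r\mathbb B$, and $\bar x$ is optimal among feasible arcs with $\|x-\bar x\|_\infty\le r$. Define the closed sets

$$\Gamma(t):=\{(y,v)\mid \|y-\bar x(t)\|\le r,\ v\in F(y,t)\}.$$

The graph of $\Gamma$ is measurable, because $\operatorname{dist}(v,F(y,t))$ is measurable in $t$ and continuous in $(y,v)$.

Let $W$ be the set of triples $w=(y(\cdot),v(\cdot),z)$ in which $(y,v)$ is a measurable a.e. selection of $\Gamma$ and $z\in\Omega\cap(\bar x(b)+r\mathbb B)$. It is complete in the metric

$$d(w,w'):=\|y-y'\|_{L^1}+\|v-v'\|_{L^1}+\|z-z'\|$$

and contains $\bar w:=(\bar x,\bar v,\bar x(b))$. Take $\varepsilon_k:=2^{-k}$, with $k$ so large that $K\varepsilon_k<r$, and set

$$\Phi_k(w):=\Big([\varphi(z)+\varepsilon_k^2]_+^2+\|x_v(b)-z\|^2+\int_a^b\|x_v(t)-y(t)\|^2dt\Big)^{1/2}.$$

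**Lemma 2.1 (approximate minimizers).** *Under* (H1)–(H3) *there is $w_k=(y_k,v_k,z_k)\in W$ such that $d(w_k,\bar w)\le\varepsilon_k$, $c_k:=\Phi_k(w_k)>0$, and*

$$\frac{\Phi_k(w)^2-c_k^2}{2c_k}+\varepsilon_k\,d(w,w_k)\ge0\quad\text{for all }w\in W. \tag{2.1}$$

**Proof.** If $\Phi_k(w)=0$, then $x_v=y$ a.e. and $x_v(b)=z$. So $x_v$ is a feasible arc within $r$ of $\bar x$ with negative cost, which is impossible. Hence $\Phi_k>0$ on $W$.

The functions $y$ and $x_v$ are uniformly bounded on $W$, and $\|x_v-x_{v'}\|_\infty\le K\|v-v'\|_{L^1}$, so $\Phi_k$ is continuous. Since $\Phi_k(\bar w)=\varepsilon_k^2$, Ekeland's principle applies. It gives (2.1) because $(s^2-c^2)/(2c)\ge s-c$ for $c>0$. $\triangle$

## 3 Tools of generalized differentiation

We follow the notation of [15]. For a function $\psi$ on a reflexive space, finite at $x$, and for $\varepsilon\ge0$, let

$$\widehat\partial_\varepsilon\psi(x):=\Big\{x^*\ \Big|\ \liminf_{x'\to x}\frac{\psi(x')-\psi(x)-\langle x^*,x'-x\rangle}{\|x'-x\|}\ge-\varepsilon\Big\}.$$

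Write $\widehat\partial:=\widehat\partial_0$ and $\widehat N(x;C):=\widehat\partial\delta_C(x)$, where $\delta_C$ is the indicator function of $C$. Products carry the sum norm.

The *limiting normal cone* $N(x;C)$ consists of the weak limits of sequences $x_k^*\in\widehat N(x_k;C)$ with $x_k\to x$ in $C$. The set $C$ is *SNC* at $x$ if every such sequence that tends weakly to zero also tends to zero in norm.

For locally Lipschitzian $\psi$, the *limiting subdifferential* $\partial\psi(x)$ consists of the weak limits of $x_k^*\in\widehat\partial\psi(x_k)$ with $x_k\to x$. It is nonempty [15, Corollary 2.25]. The *coderivative* of $F$ in the state variable is given by

$$D^*F(x,v,t)(-p):=\{u\mid (u,p)\in N((x,v);\operatorname{gph}F(\cdot,t))\}.$$

The *extended cone* $\widetilde N((x,v);\operatorname{gph}F(\cdot,t))$ of [17] is defined like $N$, except that the Fréchet normals may be taken to $\operatorname{gph}F(\cdot,t_k)$ with $t_k\to t$. Thus $N\subset\widetilde N$.

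We need one calculus rule, the *fuzzy sum rule* (Fabian [8]; see [15, Theorem 2.33]). Let $\psi$ be Lipschitzian near $x\in C$, let $C$ be closed, and let $x^*\in\widehat\partial_\varepsilon(\psi+\delta_C)(x)$ with $\varepsilon>0$. Then there are points $x'$ and $x''$ within $\varepsilon$ of $x$, with $x''\in C$, such that

$$x^*\in\widehat\partial\psi(x')+\widehat N(x'';C)+2\varepsilon\mathbb B^*. \tag{3.1}$$

## 4 Optimality conditions for decoupled approximations

Put $x_k:=x_{v_k}$, so that $\|x_k-\bar x\|_\infty\le K\varepsilon_k<r$. Define

$$\lambda_k:=\frac{[\varphi(z_k)+\varepsilon_k^2]_+}{c_k},\qquad \eta_k:=\frac{j'(x_k(b)-z_k)}{c_k},\qquad u_k(t):=\frac{j'(x_k(t)-y_k(t))}{c_k},$$

$$p_k(t):=-e^{A^*(b-t)}\eta_k-\int_t^b e^{A^*(s-t)}u_k(s)\,ds. \tag{4.1}$$

Here $e^{A^*t}=(e^{At})^*$, which is a $C_0$-semigroup because $X$ is reflexive. The definition of $c_k$ gives

$$\lambda_k^2+\|\eta_k\|^2+\|u_k\|_{L^2}^2=1. \tag{4.2}$$

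**Theorem 4.1 (approximate Euler–Lagrange conditions).** *Under* (H1)–(H3) *there is a constant $C$, independent of $k$, such that for a.e. $t$*

$$\langle p_k(t),v-v_k(t)\rangle\le2m\varepsilon_k\quad\text{for all }v\in F(y_k(t),t), \tag{4.3}$$

$$(u_k(t),p_k(t))\in\widehat\partial_{\varepsilon_k}\delta_{\Gamma(t)}(y_k(t),v_k(t)), \tag{4.4}$$

$$\|u_k(t)\|\le C(\|\eta_k\|+\varepsilon_k). \tag{4.5}$$

*Moreover,*

$$\eta_k\in\widehat\partial_{\varepsilon_k}(\lambda_k\varphi+\delta_\Omega)(z_k). \tag{4.6}$$

**Proof.** Fix $k$. Omitting the argument $t$ on the right, let

$$\Delta(t,y,v):=\frac{j(x_k-y)-j(x_k-y_k)}{c_k}-\langle p_k,v-v_k\rangle+\varepsilon_k\big(\|y-y_k\|+\|v-v_k\|\big).$$

We claim that, for a.e. $t$,

$$\Delta(t,y,v)\ge0\quad\text{for all }(y,v)\in\Gamma(t). \tag{4.7}$$

Otherwise, measurable selection gives $\delta>0$, a set $T$ of positive measure, and a measurable selection $(y,v)$ of $\Gamma$ on $T$ along which $\Delta\le-\delta$. Take sets $E\subset T$ with $0<|E|\to0$. Let $w_E\in W$ be obtained from $w_k$ by replacing $(y_k,v_k)$ with $(y,v)$ on $E$. The arc $x_k$ then changes by

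$$h(t)=\int_{E\cap[a,t]}e^{A(t-s)}(v(s)-v_k(s))\,ds,\qquad\|h\|_\infty\le2mK|E|,$$

and

$$\begin{aligned}\tfrac12\big(\Phi_k(w_E)^2-c_k^2\big)={}&\big[j(x_k(b)-z_k+h(b))-j(x_k(b)-z_k)\big]\\&+\int_a^b\big[j(x_k-y_k+h)-j(x_k-y_k)\big]dt\\&+\int_E\big[j(x_k+h-y)-j(x_k+h-y_k)\big]dt.\end{aligned}$$

By differentiability of $j$ and dominated convergence, the first two terms add up to

$$c_k\Big(\langle\eta_k,h(b)\rangle+\int_a^b\langle u_k,h\rangle\,dt\Big)+o(|E|)=-c_k\int_E\langle p_k,v-v_k\rangle\,dt+o(|E|),$$

where the equality follows from (4.1) and Fubini's theorem. Deleting $h$ from the third term changes it by $O(|E|^2)$, since $j$ is Lipschitzian on bounded sets. Thus (2.1) yields

$$0\le\int_E\Delta(t,y(t),v(t))\,dt+o(|E|)\le-\delta|E|+o(|E|),$$

a contradiction. This proves (4.7).

Taking $y=y_k(t)$ in (4.7) gives (4.3). Expanding $j$ to first order as $(y,v)\to(y_k(t),v_k(t))$ gives (4.4).

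Next take $y=x_k(t)$. By (H1) there is $v\in F(x_k(t),t)$ with $\|v-v_k(t)\|\le\ell\rho$, where $\rho:=\|x_k(t)-y_k(t)\|=c_k\|u_k(t)\|$. Then (4.7) implies

$$\frac{\rho^2}{2c_k}\le\big(\ell\|p_k(t)\|+(1+\ell)\varepsilon_k\big)\rho,\qquad\text{so}\qquad\|u_k(t)\|\le2\ell\|p_k(t)\|+2(1+\ell)\varepsilon_k .$$

Inserting this in (4.1) and applying Gronwall's inequality bounds $\|p_k(t)\|$ by a fixed multiple of $\|\eta_k\|+\varepsilon_k$. This proves (4.5).

Finally, vary only $z$ in (2.1). As $\|z_k-\bar x(b)\|<r$, every $z\in\Omega$ near $z_k$ is allowed. Since $\frac12[\,\cdot\,]_+^2$ and $j$ are differentiable and $\varphi$ is Lipschitzian, we obtain

$$\lambda_k(\varphi(z)-\varphi(z_k))-\langle\eta_k,z-z_k\rangle+\varepsilon_k\|z-z_k\|+o(\|z-z_k\|)\ge0,$$

which is (4.6). $\triangle$

## 5 Optimality conditions for semilinear evolution inclusions

Let $H(x,p,t):=\sup\{\langle p,v\rangle\mid v\in F(x,t)\}$, and let $M(x,p,t)$ be the set of maximizers. The integral of a set-valued map is the set of Bochner integrals of its integrable selections. Closures are taken in norm.

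**Theorem 5.1 (extended Euler–Lagrange conditions).** *Let $X$ be separable and reflexive, and let $\bar x=x_{\bar v}$ be a strong local minimizer of $(P)$. Assume* (H1)–(H3) *and that $\Omega$ is SNC at $\bar x(b)$. Then there are $\lambda\ge0$ and a continuous arc $p\colon[a,b]\to X^*$, with $(\lambda,p(b))\ne0$, that satisfy the following conditions, where $G(s):=D^*F(\bar x(s),\bar v(s),s)(-p(s))$.*

*— The Euler–Lagrange inclusion: for some $u\in L^\infty([a,b];X^*)$ and all $t$,*

$$p(t)=e^{A^*(b-t)}p(b)+\int_b^te^{A^*(s-t)}u(s)\,ds,\qquad u(s)\in\overline{\operatorname{co}}\,G(s)\ \text{ a.e.} \tag{5.1}$$

*— Its integral form, in which the closure may be deleted if $\dim X<\infty$:*

$$p(t)\in e^{A^*(b-t)}p(b)+\operatorname{cl}\int_b^te^{A^*(s-t)}G(s)\,ds\quad\text{for all }t. \tag{5.2}$$

*— The Weierstrass–Pontryagin maximum condition:*

$$\langle p(t),\bar v(t)\rangle=H(\bar x(t),p(t),t)\quad\text{a.e.} \tag{5.3}$$

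*— The transversality condition:*

$$-p(b)\in\lambda\partial\varphi(\bar x(b))+N(\bar x(b);\Omega). \tag{5.4}$$

**Proof.** Since $\sum\varepsilon_k<\infty$, we have $(y_k(t),v_k(t))\to(\bar x(t),\bar v(t))$ a.e. By (4.2) and (4.5), the $u_k$ are uniformly bounded. Along a subsequence, $\lambda_k\to\lambda$, $\eta_k\rightharpoonup\eta$ in $X^*$, and $u_k\rightharpoonup u$ in $L^2([a,b];X^*)$, with $u$ bounded. By (4.1), $p_k(t)\rightharpoonup p(t)$ for every $t$, where $p$ is the continuous arc given by the equation in (5.1) with $p(b)=-\eta$.

*Maximum condition.* By (H1), any $v\in F(\bar x(t),t)$ is a norm limit of points of $F(y_k(t),t)$. Using these points in (4.3) gives $\langle p(t),v-\bar v(t)\rangle\le0$, which is (5.3).

*Transversality.* By (4.6) and (3.1),

$$\|\eta_k-\xi_k-\zeta_k\|\le2\varepsilon_k,\qquad\xi_k\in\widehat\partial(\lambda_k\varphi)(z_k'),\qquad\zeta_k\in\widehat N(z_k'';\Omega),$$

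where $z_k',z_k''\to\bar x(b)$ and $\|\xi_k\|=O(\lambda_k)$. Along a further subsequence, $\xi_k$ and $\zeta_k$ converge weakly. Their limits lie in $\lambda\partial\varphi(\bar x(b))$ and $N(\bar x(b);\Omega)$, respectively; when $\lambda=0$ we use $\partial\varphi(\bar x(b))\neq\emptyset$. This gives (5.4).

*Nontriviality.* Suppose $\lambda=0$ and $\eta=0$. Then $\|\xi_k\|\to0$ and $\zeta_k\rightharpoonup0$, so $\|\zeta_k\|\to0$ by SNC. Hence $\|\eta_k\|\to0$, and $\|u_k\|_{L^2}\to0$ by (4.5). This contradicts (4.2).

*Euler–Lagrange inclusion.* Let $L(t)$ be the set of weak subsequential limits of $u_k(t)$. By (4.4) and (3.1) with $\psi=0$, the pair $(u_k(t),p_k(t))$ is within $2\varepsilon_k$ of a Fréchet normal to $\Gamma(t)$ at a point that tends to $(\bar x(t),\bar v(t))$. Near this limit, $\Gamma(t)$ coincides with $\operatorname{gph}F(\cdot,t)$. Therefore $L(t)\subset G(t)$ a.e.

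By Mazur's lemma, $u$ is an a.e. limit of convex combinations of ever later tails of $(u_k)$. So, for a.e. $t$,

$$\langle u(t),x\rangle\le\limsup_k\langle u_k(t),x\rangle=\max_{\gamma\in L(t)}\langle\gamma,x\rangle\quad\text{for all }x\in X. \tag{5.5}$$

Separation gives $u(t)\in\overline{\operatorname{co}}\,L(t)$, which proves (5.1).

*Integral form.* The graph of $L$ is measurable. Indeed, if $(e_i)$ is dense in the unit ball of $X$, then $\gamma\in L(s)$ exactly when $\liminf_k\sum_i2^{-i}|\langle u_k(s)-\gamma,e_i\rangle|=0$.

Fix $t$, and let $R$ be the set of integrals $\int_t^be^{A^*(s-t)}\gamma(s)\,ds$ over measurable selections $\gamma$ of $L$. For each $x\in X$, (5.5) and measurable selection provide such a $\gamma$ with $\langle\gamma(s)-u(s),e^{A(s-t)}x\rangle\ge0$ a.e. By separation,

$$\int_t^be^{A^*(s-t)}u(s)\,ds\in\overline{\operatorname{co}}\,R .$$

It remains to recall why $\operatorname{cl}R$ is convex (cf. [6, Chapter IX]). Take two of the integrands, $g_1$ and $g_2$, and $\beta\in(0,1)$. Approximate $g_1-g_2$ in $L^1$ by a simple function, and let $E$ consist of the fraction $\beta$ of each of its level sets. The integrand equal to $g_1$ on $E$ and to $g_2$ elsewhere gives a point of $R$ as close as we wish to $\beta\int g_1+(1-\beta)\int g_2$. Thus $\overline{\operatorname{co}}\,R=\operatorname{cl}R$, and (5.2) follows.

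If $\dim X<\infty$, then $R$ is closed, because the integral of a bounded closed-valued map into $\mathbb R^n$ is compact (Aumann [1]). $\triangle$

The integrand used in [17] is

$$\widetilde G(s):=\big\{u\ \big|\ (u,p(s))\in\widetilde N((\bar x(s),v);\operatorname{gph}F(\cdot,s))\text{ for some }v\in M(\bar x(s),p(s),s)\big\}.$$

By (5.3), $G(s)\subset\widetilde G(s)$ a.e., so (5.1) and (5.2) also hold with $\widetilde G$. The same is true with $N$ in place of $\widetilde N$, which is the coderivative form in [17]. No normal semicontinuity is needed for it.

## 6 Necessity of the closure

Lyapunov's convexity theorem fails in infinite dimensions [6]; see Mordukhovich and Sagara [16] for the effect on subdifferentials of integral functionals. We show that this failure affects $(P)$ itself, even if the integrand is enlarged to its convex hull. The notation introduced below is local to this section.

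**Theorem 6.1 (failure of the inclusion without closure).** *There is a problem $(P)$ in a separable Hilbert space with the following properties. The semigroup is compact, $\varphi$ is continuous and linear, and $\Omega=X$. The map $F$ has compact convex values, satisfies* (H1), *and is Hausdorff continuous in $t$ uniformly in $x\in U$. The arc $\bar x=0$, with $\bar v=0$, is globally optimal. Yet no nonzero pair $(\lambda,p)$, with $\lambda\ge0$ and $p$ weakly continuous, satisfies* (5.3), (5.4) *and*

$$p(t)\in e^{A^*(b-t)}p(b)+\int_b^te^{A^*(s-t)}\operatorname{co}\widetilde G(s)\,ds\quad\text{for all }t. \tag{6.1}$$

**Proof.** *The data.* Regard $Y:=\ell^2(\mathbb N\times\mathbb N;\mathbb C)$, with $\mathbb N=\{1,2,\dots\}$, as a real Hilbert space, and let $(A_0y)_{kn}:=-(k+n)y_{kn}$. Take

$$X=\mathbb R\times Y,\quad A(\alpha,y)=(0,A_0y),\quad[a,b]=[0,1],\quad x_0=0,\quad\varphi(\alpha,y)=\alpha .$$

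The semigroup is self-adjoint, contractive, and compact for $t>0$. Define two curves in $Y$ by

$$\theta(\tau)_{kn}:=2^{-k-n}e^{ik\tau},\qquad\Theta(\tau)_{kn}:=\theta(\tau)_{kn}/(ik).$$

Both have norm at most $1/3$, and $\Theta'=\theta$. The set $\Sigma$ of convex combinations of two points of $\theta(\mathbb R)$ is compact.

Let $\chi(s):=\cos^2(\pi s/2)$ for $|s|\le1$, and $\chi(s):=0$ otherwise. For $\rho>0$ and $l\in\mathbb N$ put

$$\sigma(\rho):=\sqrt{\log(e+1/\rho)},\qquad\chi_l(\rho):=\chi(\sigma(\rho)-l),\qquad\omega_l:=e^{(l+1)^2}.$$

The $\chi_l$ form a $C^1$ partition of unity. At each $\rho$, the numbers $\chi_l(\rho)$ and $\chi_l'(\rho)$ vanish except for at most two indices, and these indices satisfy $1/\omega_l<\rho$. Since $\rho|\sigma'|\le1/(2\sigma)$, we also have $\rho\sum_l|\chi_l'(\rho)|\le2/\sigma(\rho)\le2$. Set

$$q(\rho,t):=\sum_l\chi_l(\rho)\theta(\omega_lt)\in\Sigma,\qquad f(y,t):=\langle q(\|y\|,t),y\rangle,$$

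$$g(y,t):=\sum_l\chi_l(\|y\|)\,\omega_l^{-1}\langle\Theta(\omega_lt),y\rangle,$$

with $f=g=0$ at $y=0$. For $y\ne0$, differentiation gives

$$\|\nabla_yf-q(\|y\|,t)\|\le\frac{2}{3\sigma(\|y\|)},\qquad\partial_tg=f,\qquad\|\nabla_yg\|\le\|y\|,\qquad|g|\le\|y\|^2. \tag{6.2}$$

Hence $f$ is $1$-Lipschitzian in $y$, and $g$ is $C^1$ everywhere. Also $f$ is continuous in $t$ uniformly on bounded sets of $y$, because $|f|\le\|y\|$ and only finitely many terms occur for $\|y\|\ge\delta>0$. Finally, let

$$D:=\{w\in Y\mid|w_{kn}|\le2^{-k-n}\text{ for all }k,n\},\qquad Q:=\{(\beta,w)\mid w\in D,\ 2\|w\|^2\le\beta\le1\},$$

$$F((\alpha,y),t):=(f(y,t),0)+Q .$$

The set $Q$ is compact and convex, so $F$ has the stated properties with $U$ the open unit ball.

*Optimality of zero.* Let $(\alpha,y)$ be a mild solution with selection $(f(y,t)+\beta,w)$. Then $\dot y_{kn}+(k+n)y_{kn}=w_{kn}$ and $y(0)=0$. Squaring and integrating gives $\int|\dot y_{kn}|^2\le\int|w_{kn}|^2$. Thus $y\in H^1([0,1];Y)$ and $\|y\|_\infty\le\|\dot y\|_{L^2}\le\|w\|_{L^2}$. By (6.2),

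$$\int_0^1f(y,t)\,dt=g(y(1),1)-\int_0^1\langle\nabla_yg,\dot y\rangle\,dt\ge-2\|w\|_{L^2}^2\ge-\int_0^1\beta\,dt .$$

So $\alpha(1)\ge0$, and $\bar x=0$ is optimal.

*The multipliers.* Suppose that $\lambda$ and $p=(p^0,p^1)$ exist. By (5.4), $p(1)=(-\lambda,0)$. Since $F$ does not depend on $\alpha$, all elements of $\widetilde G(s)$ have first component zero, and (6.1) gives $p^0\equiv-\lambda$.

For $w\in D$ and $0<\kappa\le1$, test (5.3) with $(2\kappa^2\|w\|^2,\kappa w)\in Q$ and let $\kappa\downarrow0$. This gives $\langle p^1(t),w\rangle\le0$ for all $w\in D$, hence $p^1(t)=0$ a.e. By weak continuity, $p^1\equiv0$. Therefore $\lambda>0$, and after scaling $p\equiv(-1,0)$.

*The normals.* We claim that $\widetilde G(s)\subset\{0\}\times\Sigma$. Consider Fréchet normals $(u_\nu,p_\nu)\rightharpoonup(u,(-1,0))$ to $\operatorname{gph}F(\cdot,t_\nu)$ at points $((\alpha_\nu,y_\nu),v_\nu)$ with $y_\nu\to0$. Move $(\alpha,y)$ while keeping the component of the velocity in $Q$ fixed. This shows that, for large $\nu$,

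$$u_\nu=-p_\nu^0\,(0,\gamma_\nu)\quad\text{with}\quad\gamma_\nu\in\widehat\partial f(\cdot,t_\nu)(y_\nu).$$

If $y_\nu\ne0$, then $\operatorname{dist}(\gamma_\nu,\Sigma)\le1/\sigma(\|y_\nu\|)$ by (6.2). If $y_\nu=0$, let $q_*\in\Sigma$ be a cluster point of $q(\rho,t_\nu)$ as $\rho\downarrow0$. For every unit vector $y$,

$$\langle\gamma_\nu,y\rangle\le\liminf_{\rho\downarrow0}f(\rho y,t_\nu)/\rho\le\langle q_*,y\rangle,$$

so $\gamma_\nu=q_*$. Thus $\operatorname{dist}(\gamma_\nu,\Sigma)\to0$, and compactness of $\Sigma$ proves the claim.

*The contradiction.* At $t=0$, inclusion (6.1) now gives

$$\int_0^1e^{A_0s}\gamma(s)\,ds=0\quad\text{with}\quad\gamma(s)\in\operatorname{co}\theta(\mathbb R)\ \text{ a.e.}$$

We can write $\gamma_{kn}(s)=2^{-k-n}\mu_k(s)$, where $\mu_k(s)=\sum_{l=1}^N\beta_l\zeta_l^k$. Here the weights $\beta_l>0$, the distinct unimodular numbers $\zeta_l$, and the integer $N\ge1$ depend on $s$ only. Each $\mu_k$ is bounded, and it is measurable because the coordinates of the integrand are. Moreover,

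$$\int_0^1e^{-ns}e^{-ks}\mu_k(s)\,ds=0\quad\text{for all }n\ge1 .$$

By the Weierstrass theorem, the functions $e^{-ns}$, $n\ge1$, span a dense subspace of $C[0,1]$. So for a.e. $s$, $\mu_k(s)=0$ for every $k\geq1$. At such an $s$, the equations for $k=1,\dots,N$ form a nonsingular Vandermonde system, which forces $\beta_1=\dots=\beta_N=0$. This is impossible. $\triangle$
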